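# Unbiased Monte Carlo beyond random functions: a contracting Markov chain with no synchronising representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators of equilibrium expectations can be built from the backward iterations of a random function representation of a Markov chain, or from a contracting coupling of two copies of the chain. We show that the second method can succeed where the first fails for every representation. For each $r\in(0,1)$ we construct a chain on a compact subset of $\ell^2$, with an explicit coupling that contracts the mean square distance by the factor $r$ at each step. Yet for no measurable representation of the kernel, or of any of its powers, do the backward iterations converge in probability, from any starting point or along any subsequence. This remains true for time-dependent representations with bounded step lengths and a finite auxiliary memory. For a suitable linear observable, and with cost counted in transitions, the coupling estimator has finite variance and finite expected cost, while no randomly truncated sum of backward differences has both. No such example exists on a compact subset of Euclidean space, or if unbounded step lengths are allowed. The construction links infinitely many copies of the Khot–Vishnoi game.

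## 1 Introduction

Methods that remove the burn-in bias of a Markov chain simulation need runs with different histories to approach each other. There are two standard ways to arrange this:

- write the transition as $x\mapsto\varphi(x,\xi)$ and give every run the same random numbers $\xi$;
- move two runs jointly by a coupling kernel, which may inspect both current states.

The first underlies coupling from the past [20] and the estimators of Glynn and Rhee for contracting chains [12, Section 2]. Agapiou, Roberts and Vollmer [1, Section 3] showed that the second is enough for unbiased estimation.

To show that this is a real extension, they gave a chain with a coupling that contracts the discrete metric by a factor of about $0.57$, whereas no random function achieves a factor below $2/3$ [1, Example 3.10]. That chain is uniformly ergodic, so both methods apply to it and only a constant is lost. This leaves open whether every chain with a contracting coupling can be treated by random functions, after a good choice of representation, distance and power of the kernel.

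We show that it cannot. We construct a chain with the following properties:

- an explicit coupling contracts a Hilbert norm in mean square, by any prescribed factor;
- no representation of any power of the kernel synchronises two independent stationary starting points, or has convergent backward iterations (Theorem 2.3);
- for a linear observable, the estimator of [1] has finite variance and uses finitely many transitions on average, while the corresponding estimators based on backward iterations fail for every choice of their parameters (Theorem 2.5).

No continuity, locality or computability is required of the representation.

### 1.1 Overview of existing results

Backward iterations converge when the random functions contract on average [17, 8]. Uniformly ergodic chains admit a successful backward coupling [11].

The price of replacing pairwise couplings by one simultaneous coupling has been studied for a single step. For the discrete metric it is at most a factor of two [16, 2]. Li and Anantharam [18] treat the cost $\|x-y\|^p$ on $\mathbb R^q$. They show that the price is of order $q^{p/2}$ for $p<1$, and unbounded for $p\ge1$ and $q\ge2$. Such one-step lower bounds do not prevent convergence of the iterations. Indeed, the upper bound in [18] implies that an example like ours must be infinite-dimensional (Proposition 2.6).

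Failure of synchronisation is known for restricted classes of representations. Bérard [4] gives an ergodic cellular automaton for which no i.i.d. nearest-neighbour update rule yields a successful coupling. Doukhan and Truquet [9] give uniformly ergodic autoregressions whose natural representation does not synchronise, and note that another representation does. Vershik's theory of filtrations provides processes that no independent innovations can generate, but there the obstruction already applies to adapted couplings of two copies [10]. We know of no earlier chain that has a contracting coupling and no synchronising representation.

Our starting point is that two runs driven by a random function resemble two players who share randomness but cannot communicate. We use three existing ideas.

- The game of Khot and Vishnoi [15], as analysed by Buhrman, Regev, Scarpa and de Wolf [7], is almost impossible for such players to win.
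- Message authentication in the style of Wegman and Carter [21] lets us force the two runs to play this game.
- The linearity test [6, 3] provides the Hilbert geometry. The connection between testing a code and embedding the quotient by it is due to Gopalan, Vadhan and Zhou [13], building on [14].

Our contribution is to assemble infinitely many games into one time-homogeneous chain. Under a pairwise coupling a disagreement dies out geometrically. Under any random function it is handed on from each game to the next.

### 1.2 Notation

We write $\|\cdot\|$ for the norm of $\ell^2$ and $[m]=\{1,\dots,m\}$. Time intervals are intervals of integers. A coupling of a kernel $P$ is a kernel $K$ on pairs such that $K((x,y),\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$.

### 1.3 Organisation of the paper

Section 2 states the results. Section 3 constructs the chain and states its two main properties. Section 4 lists open questions. The proofs are in section 5, and two known facts about the Hadamard code are recalled in section 6.

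## 2 Contracting couplings and random function representations

### 2.1 Setup

Let $P$ be a Markov kernel on a compact set $\mathcal X\subset\ell^2$.

**Assumption 2.1.** There are $r\in(0,1)$ and a coupling $K$ of $P$ such that, for all $x,y\in\mathcal X$,
$$\int\|x'-y'\|^2\,K\big((x,y),(dx',dy')\big)\le r\|x-y\|^2 .$$

Then $P$ is a strict contraction in the 2-Wasserstein distance. Hence $P$ and its powers have the same unique invariant law $\pi$, and $P^n(x,\cdot)\to\pi$ in that distance, uniformly in $x$.

A *representation* of $P^m$ is a Borel map $\varphi:\mathcal X\times[0,1]\to\mathcal X$ such that $\varphi(x,\xi)\sim P^m(x,\cdot)$ for every $x$, where $\xi$ is uniform. We rule out a larger class, in which the maps may vary with time and carry a finite memory.

**Definition 2.2.** A *scheme of size $m$* consists of step lengths $m_i\in[m]$, independent uniform variables $\xi_i$, and Borel maps
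$$\varphi_i:\mathcal X\times[m]\times[0,1]\to\mathcal X\times[m],\qquad i\ge1,$$
such that the first component of $\varphi_i(x,\alpha,\xi_i)$ has law $P^{m_i}(x,\cdot)$ for every state $x$ and memory value $\alpha$. Its *backward iteration* $\tilde X_n(x)$ is the first component of
$$\varphi_1(\cdot,\xi_1)\circ\dots\circ\varphi_n(\cdot,\xi_n)\,(x,1).$$

A representation of $P^m$ gives a scheme of size $m$ that ignores its memory. In that case the forward and backward compositions of $n$ maps have the same law.

### 2.2 Main results

**Theorem 2.3.** *For every $r\in(0,1)$ there are a compact set $\mathcal X\subset\ell^2$ and a kernel $P$ on $\mathcal X$ which satisfy Assumption 2.1 with this $r$ and have the following property. For all $m\ge1$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for every scheme of size $m$:*

*(i) if $U,U'\sim\pi$ are independent of each other and of $(\xi_i)$, then for all $n$,*
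$$\mathbb P\big(\|\tilde X_n(U)-\tilde X_n(U')\|<\gamma\big)\le\varepsilon;$$

*(ii) for every $\mathcal X$-valued measurable function $V$ of $(\xi_i)$,*
$$\limsup_{n\to\infty}\ \sup_{x\in\mathcal X}\ \mathbb P\big(\|\tilde X_n(x)-V\|<\gamma\big)\le\varepsilon .$$

*In particular, for no $x$ does a subsequence of $\tilde X_n(x)$ converge in probability.*

The conclusion is topological, so a change of distance does not help.

**Corollary 2.4.** *Let $\varphi$ be a representation of any power of the kernel in Theorem 2.3.*

*(i) Let $d:\mathcal X^2\to[0,\infty)$ be lower semicontinuous and positive off the diagonal. There is no $\beta<1$ such that $\mathbb E\,d(\varphi(x,\xi),\varphi(y,\xi))\le\beta\,d(x,y)$ for all $x,y$.*

*(ii) For independent uniform $(\eta_t)_{t\in\mathbb Z}$, the recursion $X_t=\varphi(X_{t-1},\eta_t)$ has no solution of the form $X_t=H(\eta_t,\eta_{t-1},\dots)$ with $H$ measurable.*

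We turn to unbiased estimation of $\mathbb E_\pi[f]$. Fix $x_0\in\mathcal X$ and integers $1\le a_0<a_1<\cdots$. Let $N$ take values in $\{0,1,\dots\}$, be independent of everything else, and satisfy $\bar F_i=\mathbb P(N\ge i)>0$ for all $i$. Given differences $\Delta_i$ and mutually independent copies $\tilde\Delta_i$ of them, put
$$Z=\sum_{i=0}^N\frac{\Delta_i}{\bar F_i},\qquad \tilde Z=\sum_{i=0}^N\frac{\tilde\Delta_i}{\bar F_i}.$$

There are two ways to produce the differences.

- In [1, Algorithm 1], one run from $x_0$ makes $a_i-a_{i-1}$ steps alone. A second run then starts at $x_0$, and both make $a_{i-1}$ steps under $K$. The difference of the final values of $f$ is $\Delta_i$. For $i=0$, $\Delta_0$ is the value of $f$ after $a_0$ steps.
- The *backward differences* of a scheme are $\Delta_i=Y_i-Y_{i-1}$, where $Y_i=f(\tilde X_{a_i}(x_0))$ and $Y_{-1}=0$.

Take $f$ Lipschitz and give each transition unit cost. Under Assumption 2.1, [1, Theorem 3.4] shows that the first method, suitably tuned, makes $\tilde Z$ unbiased with finite variance and finite expected cost. The second method behaves very differently.

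**Theorem 2.5.** *For the chain of Theorem 2.3 there is a bounded linear functional $f$ on $\ell^2$ such that, for every scheme of any finite size and all choices of $x_0$, $(a_i)$ and $N$, the backward differences satisfy:*

*(i) $\sum_i\mathbb E|\Delta_i|=\infty$;*

*(ii) $\mathbb E|Z|=\infty$;*

*(iii) $\mathbb E\tilde Z^2=\infty$ whenever $\mathbb EN<\infty$.*

Both the infinite dimension and the bound on the step lengths are needed. The following is a short consequence of [18] and [5].

**Proposition 2.6.** *Let $P$ be any kernel on a compact set $\mathcal X\subset\ell^2$ which satisfies Assumption 2.1.*

*(i) If $\mathcal X$ lies in a subspace of finite dimension $q$ and $21.1\,(qr^m)^{1/4}<1$, then $P^m$ has a representation whose backward iterations converge almost surely from every starting point.*

*(ii) In general, there are possibly unbounded step lengths $m_i$ and representations of the $P^{m_i}$ whose backward iterations converge almost surely from every starting point.*

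**Remark 2.7.** Our coupling is simulatable: from the blank state defined below, every transition needs only finitely many operations. Their number can be enormous, however. We count cost in transitions, and do not claim a finite expected number of bit operations.

## 3 A hierarchy of games as a Markov chain in Hilbert space

### 3.1 Setup

The chain has levels $j\ge6$, with parameters
$$W_j=2^{5j^2},\qquad \delta_j=2^{-W_j^2},\qquad k_j=\delta_j^{-2},\qquad L_j=2^{k_j}.$$
We omit the index when the level is fixed.

A *word* is a function $z:\mathbb F_2^k\to\mathbb F_2$, also viewed as a vector in $\mathbb F_2^L$. We write $|z|$ for its proportion of ones. The Hadamard code $C$ is the space of linear words. It has $L$ elements, and each nonzero element $z$ has $|z|=1/2$.

Let $\mathbb F$ be the field with $L^3$ elements. A *key* is a triple $\kappa=(b,M,p_0)$, where $b$ is a word, $M$ is an $L\times L$ matrix over $\mathbb F_2$, and $p_0\in\mathbb F$. A random key has independent components, with $b$ and $p_0$ uniform. The rows of $M$ are independent, and each is drawn uniformly with probability $\delta$ and set to zero otherwise.

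Listing the entries of $b$ and $M$ as $e_1,\dots,e_{L+L^2}\in\{0,1\}$, define
$$p_\kappa(\zeta)=p_0+\sum_{i=1}^{L+L^2}e_i\zeta^i,\qquad\zeta\in\mathbb F.$$
Distinct keys give distinct polynomials, of degree at most $2L^2$.

Each level turns an input $s\in\mathbb F_2^L$ into an *output* by four operations. Each operation keeps only its stated result.

1. From $s$: draw a random key $\kappa$. The result is $(\kappa,z)$, where $z=b+Ms$.
2. From $(\kappa,z)$: draw $\zeta\in\mathbb F$ uniformly. The result is $(\tau,Q)$, with *tag* $\tau=(\zeta,p_\kappa(\zeta))$ and coset $Q=z+C$.
3. From $(\tau,Q)$: draw $v\in Q$ uniformly. The result is $(\tau,v)$.
4. From $(\tau,v)$: draw $h_1,\dots,h_W\in\mathbb F_2^k$ independently and uniformly. The output is $\big(\tau,(h_i,v(h_i))_{i\le W}\big)$.

The idea is as follows. Suppose two copies have different inputs and aim for the same output. They must use the same key, or their tags will almost certainly differ. Their words $z,z'$ then differ by sparse random noise. In operation 3 they must choose nearby elements of their two cosets. A coupling sees both cosets and can do this. A random function sees only one, and faces the Khot–Vishnoi game.

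### 3.2 The chain

Level $j$ consists of cells $(j,c)$ with $1\le c\le\ell_j:=4j+W_j-1$. A cell is either blank or holds:

- a token $\star$, if $c<j$;
- a pair $(\kappa,z)$ of a key and a word, if $j\le c<2j$;
- a pair $(\tau,Q)$ of an element of $\mathbb F^2$ and a coset, if $2j\le c<3j$;
- a pair $(\tau,v)$ of an element of $\mathbb F^2$ and a word, if $3j\le c<4j$;
- an output, if $c\ge4j$.

The state space $\mathcal X$ is the product of these finite alphabets over all cells. The *record* of level $j$ is $R_j(x)=(x_{j,c})_{c\ge4j}$. It has $W_j$ cells.

There are $L^6(2L)^W<2^{3kW}$ possible outputs, so $R_{j+1}$ can be encoded in $3k_{j+1}W_{j+1}^2$ bits. This number is at most $L_j$, because its binary logarithm is at most $3W_{j+1}^2\le3W_j^4\le k_j$. We fix an injective encoding and regard $R_{j+1}(x)$ as an input for level $j$.

> **Algorithm 1: one transition $x\to y$ of $P$**
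>
> 1. Draw an instruction $I$. It equals $(j,c)$ with probability $2^{-j}$, for each $j\ge6$ and $1\le c\le4j$. With the remaining probability $1/8$ it is idle.
> 2. Shift all records: set $y_{j,c}=x_{j,c-1}$ whenever $c>4j$.
> 3. Make $y_{j,c}$ blank whenever $c\le4j$ and $(j,c)\ne I$.
> 4. If $I=(j,c)$, define $y_{j,c}$ by the first rule that applies:
>    - if $c=1$, it is $\star$;
>    - if $x_{j,c-1}$ is blank, it is blank;
>    - if $c=j$, it is the result of operation 1 on the input $R_{j+1}(x)$;
>    - if $c=ij$ with $i\in\{2,3,4\}$, it is the result of operation $i$ on $x_{j,c-1}$;
>    - otherwise it is $x_{j,c-1}$.

A path has a *round of level $j$ at time $u$* if cell $(j,4j)$ is non-blank at time $u+4j$. This happens exactly when the instructions after time $u$ are $(j,1),\dots,(j,4j)$. Given the past up to time $u$, it has probability
$$\theta_j=2^{-4j^2}.$$
The record $R_j$ lists the outputs of the rounds that ended in the last $W_j$ steps.

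Two features of the schedule are important. First, the operations are $j$ steps apart, so a scheme of size at most $j$ cannot perform two operations of a round with one map. Second, during a round the rest of the state evolves deterministically, so a scheme cannot hide the discarded key there.

### 3.3 The coupling and the norm

Under $K$ the two copies use the same instruction, and the same draws in operations 1, 2 and 4. Suppose both perform operation 3, on cosets $Q$ and $Q'$. Let $e$ minimise $|e|$ over $Q+Q'$, with ties broken by a fixed order. We draw $v$ uniformly from $Q$ and set $v'=v+e$, which is uniform on $Q'$. If only one copy performs an operation, it follows its own rule.

To define the norm, for $h,h'\in\mathbb F_2^k$ let $g_{h,h'}$ act on cell contents by
$$(\kappa,z)\mapsto(\kappa,z(h)),\qquad(\tau,v)\mapsto(\tau,v(h)),$$
$$(\tau,z+C)\mapsto\big(\tau,\ z(h)+z(h')+z(h+h')\big).$$
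It leaves blanks, tokens and outputs unchanged. The last formula does not depend on the representative $z$. With $h,h'$ independent and uniform, put
$$D_{j,c}(x,y)=\mathbb P\big(g_{h,h'}(x_{j,c})\ne g_{h,h'}(y_{j,c})\big).$$
Finally, define weights by
$$\Lambda_j=\frac{2W_j}r,\qquad B_6=1,\qquad B_{j+1}=\frac2r\,\delta_jB_j\Lambda_{j+1}^{\ell_{j+1}},\qquad w_{j,c}=B_j\Lambda_j^{-c}.$$

**Proposition 3.1.** *The product space $\mathcal X$ is homeomorphic to a compact subset of $\ell^2$, with different cells occupying orthogonal finite-dimensional subspaces, in such a way that*
$$\|x-y\|^2=\sum_{j,c}w_{j,c}D_{j,c}(x,y).\tag{3.1}$$
*With this norm, $K$ satisfies Assumption 2.1.*

Only the embedding depends on $r$. The chain and its coupling do not.

### 3.4 Two runs driven by common noise

Fix a scheme of size $m$ and integers $n\le n'$. Put $\sigma_i=-(m_1+\dots+m_i)$, and call $\sigma_{n'},\dots,\sigma_0=0$ the *grid times*. Let $\xi_i'=\xi_i$ for $i\le n$, and let $\xi_i'$ be fresh independent uniform variables for $i>n$.

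Start two runs $X,X'$ at time $\sigma_{n'}$ with memory value $1$. Their starting points may be random, but are independent of each other and of the noise. From $\sigma_i$ to $\sigma_{i-1}$ they move by $\varphi_i(\cdot,\xi_i)$ and $\varphi_i(\cdot,\xi_i')$ respectively. Thus they are independent until time $\sigma_n$ and use common noise afterwards.

**Proposition 3.2.** *If $\max(m,6)\le j\le J$ and $n'\ge\max(n,3W_J)$, then*
$$\mathbb P\big(R_j(X_0)=R_j(X'_0)\big)\le\frac5{W_j}+nm\,\theta_J .$$

For fixed $n$ the second term can be made arbitrarily small, and the first does not depend on $n$.

## 4 Conclusion and future directions

The coupling hypothesis of [1] covers chains on which backward iteration fails for every representation of every power of the kernel. The gain from letting an update see both states can therefore be qualitative, even under one-step contraction of a Hilbert norm.

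Our chain is built for this purpose, and two questions remain. Can the same phenomenon occur for a reversible chain, for instance a Metropolis–Hastings algorithm in function space? Can it occur when a transition uses a bounded expected number of random bits? The construction above answers neither.

## 5 Proofs

### 5.1 Proofs of the results in section 2

Here we use Propositions 3.1 and 3.2, which are proved in subsection 5.2.

**Proof of Theorem 2.3.** Take the chain of section 3. Assumption 2.1 holds by Proposition 3.1. Choose $j\ge\max(m,6)$ with $5/W_j\le\varepsilon^2/4$, and set $\gamma^2=w_{j,\ell_j}$. On record cells $D_{j,c}$ is the discrete metric, so (3.1) gives
$$\|x-y\|<\gamma\quad\Longrightarrow\quad R_j(x)=R_j(y).\tag{5.1}$$

(i) Fix $n$. Replace the maps with index greater than $n$ by representations of $P$ that leave the memory unchanged. This does not affect $\tilde X_n$. Start the two runs of subsection 3.4 independently from $\pi$. Then $(X_0,X_0')$ has the law of $(\tilde X_n(U),\tilde X_n(U'))$ for every $n'\ge n$. Apply Proposition 3.2, let $J\to\infty$, and use (5.1).

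(ii) The variable $R_j(V)$ takes finitely many values. Hence there are $n$ and a function $\Gamma$ of $\xi_1,\dots,\xi_n$ with $\mathbb P(\Gamma\ne R_j(V))\le\varepsilon/2$.

Start both runs of subsection 3.4 at $x$. Then $X_0=\tilde X_{n'}(x)$, and $X_0,X_0'$ are conditionally independent and identically distributed given $\xi_1,\dots,\xi_n$. For $J\ge j$ and $n'\ge\max(n,3W_J)$, Jensen's inequality and Proposition 3.2 give
$$\mathbb P\big(R_j(X_0)=\Gamma\big)^2\le\mathbb P\big(R_j(X_0)=\Gamma=R_j(X_0')\big)\le\frac{\varepsilon^2}4+nm\,\theta_J .$$
This bound is uniform in $x$. Letting $n'\to\infty$ and then $J\to\infty$ yields
$$\limsup_{n'\to\infty}\ \sup_x\ \mathbb P\big(R_j(\tilde X_{n'}(x))=R_j(V)\big)\le\varepsilon,$$
and (5.1) proves (ii).

A limit in probability of a subsequence would be an admissible $V$, which contradicts (ii). ∎

**Proof of Corollary 2.4.** (i) Suppose such a $\beta$ exists. Conditioning on $(U,U')$ shows that $d(\tilde X_n(U),\tilde X_n(U'))\to0$ in probability. By compactness and lower semicontinuity, $d$ is bounded away from zero on $\{\|x-y\|\ge\gamma\}$. This contradicts Theorem 2.3(i).

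(ii) Such a solution is stationary, and $X_{t-1}$ is independent of $\eta_t$, so $X_t\sim\pi$. Obtain $X_0^{(n)}$ by replacing all $\eta_t$ with $t\le-n$ by independent copies. Approximating $H$ by functions of finitely many coordinates shows that $X_0^{(n)}\to X_0$ in probability. But $(X_0,X_0^{(n)})$ has the law of $(\tilde X_n(U),\tilde X_n(U'))$, which again contradicts Theorem 2.3(i). ∎

**Proof of Theorem 2.5.** Level $j$ takes finitely many values in its own subspace of $\ell^2$. Choose a linear functional $f_j$ of norm one which depends only on that subspace and separates these values. Let $\epsilon_j>0$ be the smallest gap between their images. Choose a summable sequence $c_j>0$ with
$$\operatorname{diam}(\mathcal X)\sum_{i>j}c_i<c_j\epsilon_j\qquad\text{for all }j.$$
By considering the first level at which two states differ, we see that $f=\sum_jc_jf_j$ is injective on $\mathcal X$. It is therefore a homeomorphism of $\mathcal X$ onto a compact subset of $\mathbb R$. By Theorem 2.3, no subsequence of $(Y_i)$ converges in probability. This proves (i).

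For (ii), put $Z_n=\sum_{i\le n}\Delta_i/\bar F_i$, and suppose that $\mathbb E|Z|=\sum_n\mathbb P(N=n)\,\mathbb E|Z_n|$ is finite. Summation by parts gives
$$Y_n=\sum_{i<n}\mathbb P(N=i)Z_i+\bar F_nZ_n,$$
and the sum on the right converges in $L^1$.

Moreover, $\liminf_n\bar F_n\mathbb E|Z_n|=0$. Otherwise $\mathbb E|Z_i|\ge c/\bar F_i$ for some $c>0$ and all large $i$. We would then have $\sum_{i\ge n}\mathbb P(N=i)\mathbb E|Z_i|\ge c$ for all large $n$, which is impossible for a convergent series. So a subsequence of $(Y_n)$ converges in $L^1$, a contradiction.

For (iii), note that
$$\mathbb E\tilde Z^2\ge\mathbb E\operatorname{var}(\tilde Z\mid N)=\sum_i\frac{\operatorname{var}(\Delta_i)}{\bar F_i}.$$
If this sum and $\sum_i\bar F_i=1+\mathbb EN$ were both finite, the Cauchy–Schwarz inequality would give $\sum_i\operatorname{var}(\Delta_i)^{1/2}<\infty$. Then $Y_n-\mathbb EY_n$ would converge in $L^2$. Since $\mathbb EY_n\to\mathbb E_\pi[f]$, this is again a contradiction. ∎

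**Proof of Proposition 2.6.** In both parts we take random variables $T_\mu\sim\mu$, all defined on $[0,1]$, and set $\varphi^{(m)}(x,\cdot)=T_{P^m(x,\cdot)}$. The family will be continuous in probability as a function of $x$. It therefore has a jointly Borel version, which we use.

(i) By [18, Theorem 6], the variables $T_\mu$ for the laws on $\mathbb R^q$ can be chosen so that
$$\mathbb E\|T_\mu-T_\nu\|^{1/2}\le21.1\,q^{1/4}\inf\mathbb E\|T-T'\|^{1/2},$$
where the infimum is over couplings $(T,T')$ of $\mu$ and $\nu$. Using the coupling $K^m$ and Jensen's inequality, we get
$$\mathbb E\|\varphi^{(m)}(x,\xi)-\varphi^{(m)}(y,\xi)\|^{1/2}\le21.1\,(qr^m)^{1/4}\|x-y\|^{1/2}.$$
Hence $\mathbb E\|\tilde X_{n+1}(x)-\tilde X_n(x)\|^{1/2}$ decays geometrically, which gives almost sure convergence.

(ii) By [5], the variables $T_\mu$ for the laws on $\mathcal X$ can be chosen so that $T_{\mu_n}\to T_\mu$ almost surely whenever $\mu_n\to\mu$ weakly. Each $\varphi^{(m)}$ is then uniformly continuous in probability, and so is any finite composition of independent such maps. Since $P^m(x,\cdot)\to\pi$ uniformly in $x$,
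$$\sup_{x,y}\mathbb E\|\varphi^{(m)}(x,\xi)-\varphi^{(m)}(y,\xi)\|\to0\qquad(m\to\infty).$$
Given $m_1,\dots,m_{n-1}$, we can thus choose $m_n$ so that $\sup_{x,y}\mathbb E\|\tilde X_n(x)-\tilde X_n(y)\|\le2^{-n}$. It follows that $\mathbb E\|\tilde X_{n+1}(x)-\tilde X_n(x)\|\le2^{-n}$, which is summable. ∎

### 5.2 Proofs of the results in section 3

We use the following observation twice. If $s\ne s'$ and $\kappa$ is a random key, then
$$\text{the entries of }M(s+s')\text{ are independent Bernoulli}(\delta/2)\text{ variables.}\tag{5.2}$$

**Proof of Proposition 3.1.** We have $\sum_cw_{j,c}\le B_j$. Since $W_{j+1}=2^{10j+5}W_j$,
$$\log_2(B_{j+1}/B_j)=-W_j^2+O(j^2W_{j+1})\to-\infty .$$
So the weights are summable.

Map a content $\omega$ of cell $(j,c)$ to the vector
$$\frac{\sqrt{w_{j,c}/2}}{L_j}\,\big(\mathbf 1\{g_{h,h'}(\omega)=o\}\big)_{h,h',o},$$
where $o$ ranges over the possible values of the maps $g_{h,h'}$. This vector has squared norm $w_{j,c}/2$, and the squared distance between two such vectors is $w_{j,c}D_{j,c}$. Distinct contents give distinct vectors; for cosets this follows from Lemma 6.1. The direct sum over all cells is therefore a continuous injection of the compact space $\mathcal X$ into $\ell^2$, and it satisfies (3.1).

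Let $(x',y')\sim K((x,y),\cdot)$ and set $D_{j,0}=0$. We claim that
$$\mathbb ED_{j,c}(x',y')\le W_jD_{j,c-1}(x,y)+\delta_j\mathbf 1\{c=j,\ R_{j+1}(x)\ne R_{j+1}(y)\}.\tag{5.3}$$
Condition on the instruction. The claim is clear if both new contents are blank, if $c=1$, or if the contents are copied. It is also clear if $D_{j,c-1}(x,y)=1$, which covers the cases of exactly one blank source, different keys, and different tags. Four cases remain.

- *Operation 1.* The keys agree, so the new distance is $|M(s+s')|$. It is zero if $s=s'$. Otherwise it has mean $\delta_j/2$, by (5.2).
- *Operation 2 with equal keys.* The tags agree. By Lemma 6.1 the new distance is at most $3|z+z'|=3D_{j,c-1}(x,y)$.
- *Operation 3 with equal tags.* The new distance is $\min_{e\in Q+Q'}|e|$. By Lemma 6.1 this is at most $D_{j,c-1}(x,y)$.
- *Operation 4 with equal tags.* The outputs differ with probability at most $W_j|v+v'|=W_jD_{j,c-1}(x,y)$.

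This proves (5.3). The weights satisfy
$$W_jw_{j,c}=\tfrac r2\,w_{j,c-1}\quad(2\le c\le\ell_j),\qquad\delta_jw_{j,j}\le\tfrac r2\,w_{j+1,c}\quad(1\le c\le\ell_{j+1}).$$
Also $\mathbf 1\{R_{j+1}(x)\ne R_{j+1}(y)\}\le\sum_cD_{j+1,c}(x,y)$. Multiply (5.3) by $w_{j,c}$ and sum over all cells. Each of the two terms on the right contributes at most $\frac r2\|x-y\|^2$. ∎

We now prepare the proof of Proposition 3.2. The runs $X,X'$ are so far defined only at grid times. Between consecutive grid times, fill in each run by the conditional law of the $P$-chain given the two endpoints, using fresh independent randomness. For a grid time $t$, let $\mathcal F_t$ be generated by the starting points and all randomness used by either run up to time $t$. Definition 2.2 gives two properties.

- **(M)** Given $\mathcal F_t$, each run separately continues as a $P$-chain from its current state.
- **(F)** If $t<t'$ are grid times, then $X_{t'}=\Phi(X_t,\alpha_t)$ and $X'_{t'}=\Phi'(X'_t,\alpha_t')$. Here $\alpha_t,\alpha'_t\in[m]$ are the memory values, and the pair of random functions $(\Phi,\Phi')$ is independent of $\mathcal F_t$.

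Two runs coupled by $K$ also satisfy (M). It is (F) that distinguishes random functions, and it enters in Step 2 of the next proof.

**Lemma 5.1.** *Let $j\ge\max(m,6)$ and $\sigma_{n'}\le u\le-4j$. The probability that $X$ and $X'$ both have a round of level $j$ at time $u$, with different inputs and the same output, is at most $W_j^{-2}$.*

**Proof.** Call this event $E$. Consecutive grid times are at most $j$ apart, so we can choose grid times
$$t_i\in[u+ij,\ u+(i+1)j-1],\qquad i=0,1,2,3.$$
For $i=1,2,3$, the result of operation $i$ first appears at a time in $(t_{i-1},t_i]$. The output appears after $t_3$.

For $u<t\le u+4j$, let $A_t$ be the event that cell $(j,t-u)$ of $X_t$ is non-blank. Define $A'_t$ likewise for $X'$. Up to null sets these events decrease in $t$, and they contain $E$.

On $A_t$ with $t<u+4j$, each transition of $X$ between times $u$ and $t$ writes to one cell of level $j$, blanks all other cells $(i,c)$ with $c\le4i$, and shifts the records. This has two consequences.

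- The input of the round is obtained from $R_{j+1}(X_{t_0})$ by shifting $u+j-1-t_0$ places and inserting blanks. Call this $\mathcal F_{t_0}$-measurable value $s$.
- On $A_{t_2}$ we have $X_{t_2}=\chi(\tau,Q)$, where $(\tau,Q)$ is the result of operation 2 and the function $\chi$ is determined by $X_{t_0}$.

Define $s'$ and $\chi'$ in the same way for $X'$. From now on we condition on $\mathcal F_{t_0}$, and we may assume that $s\ne s'$.

*Step 1: different keys.* On $A_{t_1}\cap A'_{t_1}$, the keys $\kappa,\kappa'$ of the two runs are known at time $t_1$. If they differ, then $p_\kappa-p_{\kappa'}$ has at most $2L^2$ roots. On $E$ the tags agree, so the point $\zeta$ drawn by $X$ is one of these roots. By (M) at time $t_1$,
$$\mathbb P(E,\ \kappa\ne\kappa')\le\frac{2L^2}{L^3}=\frac2L .$$

*Step 2: equal keys.* Let $(\Phi,\Phi')$ be the random functions in (F) from $t_2$ to $t_3$. For a memory value $\alpha$, a tag $\tau$ and a coset $Q$, look at cell $(j,t_3-u)$ of $\Phi(\chi(\tau,Q),\alpha)$. If it is non-blank and its word lies in $Q$, call that word $S_{\alpha,\tau}(Q)$. Otherwise let $S_{\alpha,\tau}(Q)$ be a fixed element of $Q$. Define $S'_{\alpha,\tau}$ from $\Phi'$ and $\chi'$ in the same way.

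For any pair $(\kappa,\zeta)$, write $z=b+Ms$, $z'=b+Ms'$ and $\tau=(\zeta,p_\kappa(\zeta))$. Call the pair *exceptional* if $|z+z'|>1/4$, or if
$$S_{\alpha,\tau}(z+C)+z=S'_{\alpha',\tau}(z'+C)+z'\qquad\text{for some }\alpha,\alpha'\in[m].$$
The set $\mathcal E$ of exceptional pairs is a function of $(\Phi,\Phi')$. It is therefore independent of $\mathcal F_{t_2}$.

Let $\lambda$ be the joint law of a random key and an independent uniform point of $\mathbb F$. Under $\lambda$ the tag $\tau$ is independent of $(b,M)$, because $p_0$ is uniform. By (5.2) and the uniformity of $b$, the pair $(z,z')$ has the law required in Lemma 6.2, even conditionally on $\tau$. Markov's inequality, that lemma and a union bound over $(\alpha,\alpha')$ give, for every realisation of $(\Phi,\Phi')$,
$$\lambda(\mathcal E)\le2\delta+m^2L^{-\delta/2}.$$

Fix a pair $(\kappa_0,\zeta_0)$. The event that $A_{t_2}$ holds and $X$ has drawn this pair belongs to $\mathcal F_{t_2}$. By (M) at time $t_0$, its probability is at most $\lambda(\kappa_0,\zeta_0)$. Summing over pairs and using independence, we find that the pair $(\kappa,\zeta)$ drawn by $X$ satisfies
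$$\mathbb P\big(A_{t_2},\ (\kappa,\zeta)\in\mathcal E\big)\le\mathbb E\,\lambda(\mathcal E)\le2\delta+m^2L^{-\delta/2}.$$

*Step 3: distant words.* Suppose that $E$ holds, $\kappa=\kappa'$ and $(\kappa,\zeta)\notin\mathcal E$. The two tags agree, so the words held at time $t_3$ are
$$v=S_{\alpha,\tau}(z+C),\qquad v'=S'_{\alpha',\tau}(z'+C),$$
where $\alpha,\alpha'$ are the memory values at time $t_2$. The words $v+z$ and $v'+z'$ are distinct elements of $C$. Hence
$$|v+v'|\ge\tfrac12-|z+z'|\ge\tfrac14 .$$
Equality of the outputs requires $v$ and $v'$ to agree at all $W$ positions drawn by $X$. The event $A_{t_3}\cap A'_{t_3}\cap\{|v+v'|\ge1/4\}$ belongs to $\mathcal F_{t_3}$. So by (M) at time $t_3$, this case has probability at most $(3/4)^W$.

Adding the three bounds gives
$$\mathbb P(E)\le\frac2L+2\delta+m^2L^{-\delta/2}+\Big(\frac34\Big)^W.$$
Here $L^{-1}\le L^{-\delta/2}=2^{-1/(2\delta)}\le\delta$ and $m\le W$. Since $W\ge2^{180}$, we conclude that
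$$\mathbb P(E)\le(4+W^2)\,2^{-W^2}+(3/4)^W\le W^{-2}.\qquad∎$$

**Proof of Proposition 3.2.** For $j\le i\le J$ define
$$G_i=\{R_i(X_t)=R_i(X'_t)\text{ for some }t\in[-W_i,0]\},$$
$$H_i=\{R_i(X_t)\text{ is entirely blank for some }t\in[-W_i,0]\}.$$
The records in these events are determined by the rounds of level $i$ that end in $(-2W_i,0]$. All such rounds start after time $-3W_i\ge\sigma_{n'}$.

A record at a given time covers at least $W_i/(4i)$ possible rounds on disjoint sets of transitions. It is therefore entirely blank with probability at most
$$(1-\theta_i)^{W_i/(4i)}\le\exp\big(-2^{i^2}/(4i)\big)\le W_i^{-2}.$$
A union bound over $t$ gives $\mathbb P(H_i)\le2/W_i$.

On $G_i\setminus H_i$, the two runs have rounds of level $i$ at a common time $u$, with the same output and with $u+4i\in(-2W_i,0]$. There are $2W_i$ possible values of $u$.

Let $i<J$. If these two rounds have the same input, then the records of level $i+1$ agree at time $u+i-1$, because the encoding is injective. This time lies in $[-3W_i,0]\subset[-W_{i+1},0]$, so $G_{i+1}$ occurs. If the inputs differ, Lemma 5.1 applies. Hence
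$$\mathbb P(G_i)\le\mathbb P(G_{i+1})+\frac2{W_i}+\frac{2W_i}{W_i^2}=\mathbb P(G_{i+1})+\frac4{W_i}.$$

For $i=J$ we use the independence of the two runs up to time $\sigma_n\ge-nm$. If $u+4J\le\sigma_n$, equal outputs require the independent runs to draw the same point $\zeta$. This has probability at most $L_J^{-3}\le W_J^{-2}$. There are at most $nm$ other values of $u$, and at each of them $X$ has a round with probability $\theta_J$. Therefore
$$\mathbb P(G_J)\le\frac4{W_J}+nm\,\theta_J .$$

The event in the proposition is contained in $G_j$. Summing over levels and using $4\sum_{i\ge j}W_i^{-1}\le5/W_j$ completes the proof. ∎

## 6 Appendix

We include short proofs of two known facts, in the notation of subsection 3.1.

**Lemma 6.1** ([6, 3]). *For a word $z$ and independent uniform $h,h'\in\mathbb F_2^k$,*
$$\min_{c\in C}|z+c|\ \le\ \mathbb P\big(z(h)+z(h')+z(h+h')=1\big)\ \le\ 3|z| .$$

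**Proof.** The upper bound is a union bound. For the lower bound, let $\rho$ denote the probability in the middle. The Fourier coefficients of $(-1)^z$ are $\hat z(c)=1-2|z+c|$ for $c\in C$, and their squares sum to one. Expanding in characters gives
$$1-2\rho=\sum_{c\in C}\hat z(c)^3\le\max_{c\in C}\hat z(c).\qquad∎$$

**Lemma 6.2** ([15, 7]). *Let $z$ be a uniform word, and obtain $z'$ by flipping each entry independently with probability $\delta/2$. Let $S$ and $S'$ each select one element from every coset of $C$. Then*
$$\mathbb P\big(S(z+C)+z=S'(z'+C)+z'\big)\le L^{-\delta/2}.$$

**Proof.** The ranges $\mathcal S,\mathcal S'$ of $S,S'$ each contain a proportion $1/L$ of all words. The event says that $z+c\in\mathcal S$ and $z'+c\in\mathcal S'$ for some $c\in C$. By translation invariance, its probability is at most $L\,\mathbb P(z\in\mathcal S,\,z'\in\mathcal S')$.

The two-function hypercontractive inequality [19, Chapters 9–10], at correlation $1-\delta$, states that
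$$\mathbb E[\psi(z)\psi'(z')]\le\big(\mathbb E|\psi(z)|^{2-\delta}\big)^{1/(2-\delta)}\big(\mathbb E|\psi'(z')|^{2-\delta}\big)^{1/(2-\delta)}$$
for all real functions $\psi,\psi'$. Applied to the indicators of $\mathcal S$ and $\mathcal S'$, it bounds our probability by $L^{1-2/(2-\delta)}\le L^{-\delta/2}$. ∎

## References

[1] S. Agapiou, G. O. Roberts and S. J. Vollmer. Unbiased Monte Carlo: posterior estimation for intractable/infinite-dimensional models. *Bernoulli* 24 (2018). Numbering refers to the 2014 preprint, arXiv:1411.7713.

[2] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.

[3] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory* 42 (1996).

[4] J. Bérard. A probabilistic cellular automaton that admits no successful basic i.i.d. coupling. arXiv:2207.14569, 2022.

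[5] D. Blackwell and L. E. Dubins. An extension of Skorohod's almost sure representation theorem. *Proc. Amer. Math. Soc.* 89 (1983).

[6] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47 (1993).

[7] H. Buhrman, O. Regev, G. Scarpa and R. de Wolf. Near-optimal and explicit Bell inequality violations. *Theory of Computing* 8 (2012).

[8] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review* 41 (1999).

[9] P. Doukhan and L. Truquet. Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567, 2026.

[10] M. Émery and W. Schachermayer. On Vershik's standardness criterion and Tsirelson's notion of cosiness. *Séminaire de Probabilités* XXXV (2001).

[11] S. G. Foss and R. L. Tweedie. Perfect simulation and backward coupling. *Stochastic Models* 14 (1998).

[12] P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A (2014).

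[13] P. Gopalan, S. Vadhan and Y. Zhou. Locally testable codes and Cayley graphs. arXiv:1308.5158, 2013.

[14] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334 (2006).

[15] S. Khot and N. K. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *J. ACM* 62 (2015).

[16] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49 (2002).

[17] G. Letac. A contraction principle for certain Markov chains and its applications. *Contemp. Math.* 50 (1986).

[18] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

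[20] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9 (1996).

[21] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. System Sci.* 22 (1981).
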